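# A parallel-time barrier for composite minimization: Graph learning with or without Cholesky decompositions and matrix inversions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual proximal Newton method of Tran-Dinh, Kyrillidis and Cevher estimates sparse precision matrices by matrix products and clipping, with parallel machines in mind. One Newton step takes about $\kappa$ rounds of these operations, where $\kappa$ is the condition number of the precision matrix. We show that no parallel algorithm improves this exponent unless all sequential computation admits a polynomial parallel speed-up. To this end, we encode $T$ steps of an arbitrary random-access machine in a graph learning problem of quasi-polynomial dimension with $\kappa=T\operatorname{polylog}T$. Any point with objective error at most one reveals the outcome. Parallel time $\kappa^{1-\delta}$ for graph learning would therefore give parallel time $T^{1-\delta}$ for every machine, up to logarithmic factors, and polylogarithmic time would give $\mathsf{EXP}=\mathsf{PSPACE}$. An inversion-free method matches the bound.

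## 1 Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. Given a $p\times p$ empirical covariance $\widehat\Sigma\succeq0$ and a weight $\rho>0$, the usual estimate of this matrix is

$$
\Theta^*:=\arg\min_{\Theta\succ0}\Big\{F(\Theta):=\underbrace{-\log\det\Theta+\operatorname{tr}(\widehat\Sigma\Theta)}_{=:f(\Theta)}+\rho\|\Theta\|_1\Big\},\tag{1}
$$

where $\|\cdot\|_1$ is the entrywise norm.

Solvers for (1) include coordinate and gradient methods (Banerjee et al., 2008; Rolfs et al., 2012) and proximal Newton methods (Hsieh et al., 2011). Homotopy schemes give other bounds on the number of Newton steps (Tran-Dinh et al., 2018). Favorable sparsity patterns allow decomposition or fast matrix completion (Mazumder & Hastie, 2012; Zhang et al., 2018).

Tran-Dinh et al. (2013) aim at parallel computation. They remove all factorizations and inversions by solving each Newton subproblem in the dual with a fast projected gradient method (FPGM), and they count its iterations as a constant. That constant depends on conditioning. The dual Hessian is $\Theta\otimes\Theta$, so if $\Theta$ has condition number $\kappa$, the standard bound for FPGM is $O(\kappa\log(1/\varepsilon))$ iterations.

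It is natural to expect much better. For $\rho=0$, problem (1) is a matrix inversion, which takes polylogarithmic parallel time (Csanky, 1976). Perhaps the factor $\kappa$ is only the price of giving up inversions.

The classical lower bounds do not settle this. Oracle bounds, sequential (Nesterov, 2004) or parallel (Nemirovski, 1994; Bubeck et al., 2019; Diakonikolas & Guzmán, 2020), hide the objective, whereas a solver for (1) sees all of $\widehat\Sigma$. The $\mathsf P$-hardness proofs for linear programming (Dobkin et al., 1979; Serna, 1991; Trevisan & Xhafa, 1998) concern explicit data. However, errors in their gate-by-gate encodings can grow exponentially with the depth of the circuit.

The closest work is on no-signaling proofs (Kalai et al., 2014), which Kalai et al. (2016) turn into hardness of approximate linear programming under quasi-polynomial reductions. These proofs tolerate quasi-polynomially small errors, so they already point to a qualitative obstruction. To our knowledge, they give no sharp dependence on a condition number. We borrow their idea of using linear equations to make an answer independent of a random challenge. We also borrow memory checking by hash trees (Merkle, 1987; Blum et al., 1994), which Kalai & Paneth (2016) combined with no-signaling proofs, and the use of one universal hash function per tree level (Wegman & Carter, 1981).

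**Contributions:** We prove that problem (1), at constant accuracy, is as hard as $\kappa/\operatorname{polylog}\kappa$ steps of arbitrary sequential computation (Theorem 4.2). So is a single Newton subproblem. Unless such computation can always be sped up polynomially, the exponent of $\kappa$ attained by FPGM is optimal among all parallel algorithms, including those that invert and factor matrices.

The sharp exponent comes from two constructions.

1. We encode $T$ steps in a sparse nonnegative quadratic program with condition number $T^2\operatorname{polylog}T$. Opening the hash tree one bit at a time keeps all losses in the Euclidean norm logarithmic.
2. We convert the encoding into a convolution over an abelian group. On convolutions, $\Theta\otimes\Theta$ acts as $\Theta^2$, so a precision matrix with condition number about $T$ suffices. Placing the quadratic program in one row of $\Theta$ would give only the exponent $1/2$.

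The reduction is unconditional. The lower bounds drawn from it are conditional, as they must be short of a proof that $\mathsf P\ne\mathsf{NC}$.

**Paper outline:** Section 2 fixes the problem and the models of computation. Section 3 gives the two constructions. Section 4 applies them to (1) and states the matching upper bound, which is proved in the supplementary material.

## 2 Preliminaries

**Basic definitions:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle X,Y\rangle:=\operatorname{tr}(XY)$ for symmetric matrices, and $\mathbb F_2$ for the two-element field. The local norm at $\Theta_0\succ0$ is $\|\Delta\|_{\Theta_0}:=\|\Theta_0^{-1/2}\Delta\Theta_0^{-1/2}\|_F$.

Let $\omega(t):=t-\ln(1+t)$ and $\omega_*(t):=-t-\ln(1-t)$. Self-concordance gives (Nesterov, 2004, Theorems 4.1.7 and 4.1.8)

$$
\omega(\|\Delta\|_{\Theta_0})\le f(\Theta_0+\Delta)-f(\Theta_0)-\langle\nabla f(\Theta_0),\Delta\rangle\le\omega_*(\|\Delta\|_{\Theta_0}).\tag{2}
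$$

The upper bound requires $\|\Delta\|_{\Theta_0}<1$. Both bounds remain true if the middle term is replaced by $\frac12\|\Delta\|_{\Theta_0}^2$. For $0\le t\le1/2$ and $u\ge0$, we have

$$
tu-\omega(u)\le\omega_*(t)\le t^2.\tag{3}
$$

**Problem statement:** A *$\kappa$-instance* consists of rational data $(\widehat\Sigma,\rho)$ and an integer $\kappa$, written in unary, such that $I\preceq\Theta^*\preceq\kappa I$. To *solve* it is to find $\Theta$ with $F(\Theta)\le F(\Theta^*)+1$. The *Newton subproblem* at a given $\Theta_0$ with $I\preceq\Theta_0\preceq\kappa I$ is to minimize

$$
\widetilde F(\Theta):=f(\Theta_0)+\langle\nabla f(\Theta_0),\Theta-\Theta_0\rangle+\tfrac12\|\Theta-\Theta_0\|_{\Theta_0}^2+\rho\|\Theta\|_1
$$

over symmetric $\Theta$, again to additive error one.

**Parallel algorithms:** Let $L$ be the bit length of the input. A *parallel algorithm* is a family of Boolean circuits of fan-in two and size $2^{\operatorname{polylog}L}$, constructible in polylogarithmic space. The circuit may depend on both $L$ and $\kappa$. Its *depth* measures parallel time.

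Determinants, inverses and iterated products of rational matrices have polynomial size and depth $O(\log^2L)$ (Csanky, 1976; Cook, 1985). So does the square-root-free Cholesky decomposition, whose entries are ratios of minors. Thus a round of such operations, on numbers with polynomially many bits, costs polylogarithmic depth.

**Sequential machines:** A *machine* with time bound $T$ has a register $c$ and a memory $M$ of $2^h$ words. The register and the words lie in $\mathbb F_2^w$, where $h\le w=O(\log T)$. One step reads an address $a$ from the first $h$ bits of $c$ and performs

$$
(c,M[a]):=\Phi(c,M[a]),
$$

where $\Phi$ is computable in time polynomial in $w$. Initially $c=0$, and the memory holds the input followed by zeros. The machine accepts if the last bit of $c$ is one after $T$ steps.

This covers the word RAM with $O(\log T)$-bit words, whose registers and program counter can be packed into $c$. By padding, we take $w$ even and $w\ge4\log_2T$. Throughout, the machine is fixed and $T$ is sufficiently large.

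## 3 A well-conditioned encoding of sequential computation

We first replace the memory by a short fingerprint. We then describe the resulting computation by linear equations, and finally put the equations in convolution form.

### 3.1 The hash-tree checker

A *seed* $r$ is a list of *blocks* $d_{l,i}\in\mathbb F_2^w$, for $1\le l\le h$ and $1\le i\le w$. The number of seeds is $n:=2^{hw^2}$, a perfect square.

Label the leaves of a complete binary tree by the memory words. If a node at height $l$ has left and right children labeled $y^{\rm L}$ and $y^{\rm R}$, give it the label

$$
y^{\rm L}+\sum_{i=1}^w y^{\rm R}_i\,d_{l,i}.\tag{4}
$$

The root label $H$ is linear in the memory. After a write, it can therefore be updated from the seed, the address and the change in the word. Algorithm 1 stores only $H$ and recovers each word that it needs by guessing.

> **Algorithm 1** (*Checker with seed $r$*)
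>
> **Initialization:** Set $c:=0$ and $y':=0$. Let $H$ be the root label of the initial memory.
>
> **Repeat $T$ times:**
> 1. Set $y:=H$, and let $a$ be the address in $c$.
> 2. For $l=h,\dots,1$:
>    - For $i=w,\dots,1$, guess a bit $b$, and set $y'_i:=b$ and $y:=y+b\,d_{l,i}$.
>    - If the path to leaf $a$ turns right at height $l$, set $y:=y'$.
> 3. Compute $(c,\hat y):=\Phi(c,y)$. Update $H$ for the addition of $\hat y-y$ to word $a$.
>
> **Output:** Accept if the last bit of $c$ is one.

The *state* is $\sigma=(c,H,y,y')\in\{0,1\}^{4w}$. A *move* is one guess together with the deterministic instructions that follow it. There are $N:=Thw$ moves. Let $\sigma_0^r$ be the state just before the first guess, and let $d_t$ be the block used in move $t$. For a state $\sigma$ and a guess $b$, write $\operatorname{next}_t^r(\sigma,b)$ for the state after move $t$, and put

$$
y_t^r(\sigma,b):=y(\sigma)+b\,d_t .
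$$

**Lemma 3.1.** *For each seed $r$ there are guesses $b_t^r$, leading to states $\sigma_t^r$, with the following properties.*

1. *The state $\sigma_N^r$ accepts if and only if the machine accepts.*
2. *The word $\bar y_t^r:=y_t^r(\sigma_{t-1}^r,b_t^r)$ does not depend on the block $d_t$ of $r$.*
3. *The other guess gives $y_t^r(\sigma_{t-1}^r,1-b_t^r)=\bar y_t^r+d_t$.*

*Proof.* At each node, guess the bits of the true label $y^{\rm R}$. If $y$ starts as the label (4), then after the guess with indices $(l,i)$ it equals

$$
y^{\rm L}+\sum_{j<i}y_j^{\rm R}d_{l,j}.\tag{5}
$$

The inner loop thus ends with $(y,y')=(y^{\rm L},y^{\rm R})$. By induction, Step 3 receives the true word $M[a]$ and keeps $c$ and $H$ correct. This proves the first claim.

The true memory and address do not depend on the seed, and $y^{\rm L},y^{\rm R}$ involve only blocks of levels below $l$. Hence (5) does not involve $d_{l,i}$, which proves the second claim. The third follows from the definition of $y_t^r$. ∎

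### 3.2 The linear system

For each seed, we send a flow through the states of the checker. We require the distribution of $y_t^r$ to be independent of $d_t$. By Lemma 3.1, correct guesses meet this requirement, while a first wrong guess exposes $d_t$.

**Theorem 3.2.** *There are an integer $G=O(T\log^3T)$, a system $Ax=0$ of size $2^{O(\log^3T)}$, and a zero-one vector $q$ with $n$ ones, with the following properties.*

1. *Each equation has the form $x_1=x_2+x_3$, $x_1=x_2$ or $x_1=0$. Each variable occurs in at most $w+1$ equations.*
2. *If the machine accepts, some $x\ge0$ satisfies $Ax=0$, $q^Tx=n$ and $\|x\|^2\le nG$.*
3. *If the machine rejects, every $x\ge0$ satisfies*

$$
q^Tx\le\sqrt{nG}\,\big(\|Ax\|+T^{-2}\|x\|\big).\tag{6}
$$

*Proof.* We arrange the variables in *tables* and the equations in *families*. Every table and every family ranges over all seeds.

*Summation trees.* Let $u^r$ be indexed by $\{0,1\}^{4w+1}$, and let $\phi^r$ map this set to a set $\Omega$. To express that $v^r$ is the *image of $u^r$ under $\phi^r$*, introduce tables $s_j^r(o,\tau)$ for $0\le j\le4w+1$, indexed by $o\in\Omega$ and $\tau\in\{0,1\}^j$. Identify $s_0^r$ with $v^r$, and impose

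$$
\begin{aligned}
s_{4w+1}^r(o,\tau)&=\begin{cases}u^r(\tau)&\text{if }\phi^r(\tau)=o,\\0&\text{otherwise,}\end{cases}\\
s_j^r(o,\tau)&=s_{j+1}^r(o,\tau0)+s_{j+1}^r(o,\tau1)\qquad(j\le4w).
\end{aligned}
$$

Each level $j$ is one family. If $u^r$ is a standard basis vector and the equations hold, then every $s_j^r$ is a standard basis vector. For arbitrary nonnegative values, following the prefixes of $\tau$ gives

$$
u^r(\tau)\le v^r(\phi^r(\tau))+(\text{one absolute residual from each level}).\tag{7}
$$

*The system.* Take tables $x_t^r(\sigma)$ for $0\le t\le N$, and tables $u_t^r(\sigma,b)$ and $v_t^r(y)$ for $1\le t\le N$. Impose the following equations.

- (E1) $x_{t-1}^r(\sigma)=u_t^r(\sigma,0)+u_t^r(\sigma,1)$.
- (E2) $x_t^r$ is the image of $u_t^r$ under $\operatorname{next}_t^r$.
- (E3) $v_t^r$ is the image of $u_t^r$ under $y_t^r$.
- (E4) $v_t^r(y)=v_t^{r'}(y)$ whenever $r$ and $r'$ differ in exactly one bit and this bit lies in $d_t$.
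- (E5) $x_N^r(\sigma)=0$ for every rejecting state $\sigma$.

For each $t$, (E1) is one family and (E4) consists of $w$ families, one per bit position. The number of families and the number of tables are both at most

$$
G:=N(9w+5)+1 .
$$

Let $q$ indicate the variables $x_0^r(\sigma_0^r)$. The size bound and the first claim follow by inspection.

*Acceptance.* Let $x_t^r$, $u_t^r$ and $v_t^r$ indicate $\sigma_t^r$, $(\sigma_{t-1}^r,b_t^r)$ and $\bar y_t^r$, respectively, and fill in the summation trees. Lemma 3.1 gives (E4) and (E5), and the other equations hold by construction. Each table has exactly $n$ ones. This proves the second claim.

*Rejection.* Fix $x\ge0$ and put $X_t:=\sum_r x_t^r(\sigma_t^r)$, so that $X_0=q^Tx$. For a family $\mathcal F$, let $\epsilon_{\mathcal F}$ be the Euclidean norm of its residuals. The absolute residuals of any $n$ distinct equations of $\mathcal F$ sum to at most $\sqrt n\,\epsilon_{\mathcal F}$.

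Apply (E1) at $\sigma_{t-1}^r$. Bound the term of the correct guess by (7) for (E2), and the term of the wrong guess by (7) for (E3). Summing over $r$ gives

$$
X_{t-1}\le X_t+\sum_r v_t^r(\bar y_t^r+d_t)+\sqrt n\sum_{\mathcal F}\epsilon_{\mathcal F},\tag{8}
$$

where $\mathcal F$ runs over the families (E1)–(E3) of move $t$. Here and below, $d_t$ is the block of the summation variable $r$.

To bound the middle term, fix $e\in\mathbb F_2^w$. Let $r+e$ be the seed obtained by adding $e$ to the block $d_t$. Pass from $r$ to $r+e$ by flipping bits in increasing order, and use (E4) at the fixed argument $\bar y_t^r+d_t$.

Within each family, different seeds $r$ use different equations. Indeed, the equation determines all blocks of $r$ other than $d_t$. These determine $\bar y_t^r$ by Lemma 3.1, and the argument then determines $d_t$. Therefore

$$
\sum_r v_t^r(\bar y_t^r+d_t)\le\sum_r v_t^{r+e}(\bar y_t^r+d_t)+\sqrt n\sum_{\mathcal F}\epsilon_{\mathcal F},\tag{9}
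$$

where $\mathcal F$ now runs over the families (E4) of move $t$.

Average (9) over $e$. As $(r,e)$ varies, the pair $(r+e,\bar y_t^r+d_t)$ visits each index of the table $v_t$ exactly once. This table has $n2^w$ entries, so the first term on the right averages to

$$
2^{-w}\|v_t\|_1\le2^{-w/2}\sqrt n\,\|v_t\|\le T^{-2}\sqrt n\,\|v_t\| .
$$

Finally, every $\sigma_N^r$ rejects, so $X_N\le\sqrt n\,\epsilon_{\rm(E5)}$. Summing (8) over $t$ uses each family once and yields

$$
q^Tx\le\sqrt n\,\Big(\sum_{\text{all }\mathcal F}\epsilon_{\mathcal F}+T^{-2}\sum_{t=1}^N\|v_t\|\Big).
$$

The Cauchy–Schwarz inequality gives (6). ∎

**Remark 3.3** (*Quadratic programming*). Let $Q:=A^TA+(4G)^{-2}I$. Since $\|A\|^2\le3(w+1)$, this matrix has condition number $T^2\operatorname{polylog}T$. Optimizing along rays gives

$$
\min_{x\ge0}\Big\{\tfrac12x^TQx-q^Tx\Big\}=-\frac12\max_{x\ge0,\;x\ne0}\frac{(q^Tx)^2}{x^TQx}.
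$$

This value is at most $-8nG$ if the machine accepts. It is at least $-nG$ if the machine rejects, because $4G\le T^2$. Thus the square root of the condition number, familiar from oracle lower bounds, also measures the sequential computation that an explicit nonnegative quadratic program can contain.

### 3.3 Convolution form of the system

Let $\Gamma$ be a finite vector space over $\mathbb F_2$. For $z\in\mathbb R^\Gamma$, define the symmetric *convolution matrix* $[z]$ by $[z]_{ij}:=z(i+j)$. These are exactly the matrices that are invariant under simultaneous translation of both indices. They commute with each other, and

$$
[z][z']=\big[\,[z]z'\,\big],\qquad\langle[z],[z']\rangle=|\Gamma|\,z^Tz',\qquad\|[z]\|\le\|z\|_1 .
$$

A partition $\Gamma=\Gamma_{\rm free}\cup\Gamma_+\cup\Gamma_0$ defines the cone

$$
\mathcal C:=\{z:\ z\ge0\text{ on }\Gamma_+,\ z=0\text{ on }\Gamma_0\}.
$$

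A convolution imposes each of its equations at every translate. We use the free coordinates to absorb the unwanted copies.

**Theorem 3.4.** *There are a partitioned space $\Gamma$ of size $2^{O(\log^4T)}$, an orthogonal projection $\Pi=[\pi]$, a zero-one vector $q$ with $n$ ones, all in $\Gamma_+$, and integers $K\le|\Gamma|$ and $R$ with $R^2=O(T\log^{11}T)$, such that the following hold.*

1. *The set $\Gamma_{\rm free}$ contains $0$ and the support of $\pi$. The entries of $\pi$ are integer multiples of $1/(4K)$.*
2. *If the machine accepts, some nonzero $z\in\mathcal C$ satisfies $\Pi z=0$ and $q^Tz\ge\sqrt n\,\|z\|/R$.*
3. *If the machine rejects, every $z\in\mathcal C$ satisfies $q^Tz\le\sqrt n\,R\,(\|\Pi z\|+T^{-2}\|z\|)$.*

*Proof.* Pad each equation of Theorem 3.2 with fresh *dummy* variables, fixed at zero, so that equation $i$ reads

$$
\sum_{a\in\mathbb F_2^2}(-1)^{a_1}x_{j(i,a)}=0 .
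$$

Name the equations, and separately the variables, by distinct elements of $\mathbb F_2^m$, where $m=O(\log^3T)$. An *occurrence* $(i,a,j,b)$ records that slot $a$ of equation $i$ is the $b$-th appearance of variable $j$, where $b\le w+1$. Either of the pairs $(i,a)$ and $(j,b)$ determines the occurrence.

*Routing.* Introduce distinct standard basis vectors $e_{\rm eq}$, $e_{\rm var}$ and $e_{a,b,l}$, for $0\le l\le2m$, which we call *tags*. Let $E$ be their span over $\mathbb F_2$, and put

$$
V:=\mathbb F_2^m\times\mathbb F_2^m\times\mathbb F_2^2\times E .
$$

For an occurrence $(i,a,j,b)$, start from $\beta_0=(i,i)$. Overwrite the second component one position at a time to reach $\beta_m=(i,j)$. Then overwrite the first component to reach $\beta_{2m}=(j,j)$. The *path* of the occurrence is

$$
(i,i,a,e_{\rm eq}),\quad(\beta_0,a,e_{a,b,0}),\ \dots,\ (\beta_{2m},a,e_{a,b,2m}),\quad(j,j,0,e_{\rm var}).
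$$

Call its first point a *slot point* and its last point a *variable point*. An intermediate point determines $(i,a)$ if $l\le m$, and determines $(j,b)$ if $l\ge m$. Hence paths meet only at variable points. Let $O\subset V$ be the union of all paths.

For each $(a,b)$ and each of the $2m+2$ steps, the difference of consecutive points takes at most two values. List the subgroups of order two generated by these differences, each with its nontrivial character. Add the subgroup $\{(0,0,a,0):a\in\mathbb F_2^2\}$ with the character $(-1)^{a_1}$.

Let $K$ be the least power of two exceeding $8(w+1)(2m+2)$, so that $K=O(\log^4T)$. Repeating entries if necessary, we obtain a list $(U_\alpha,\chi_\alpha)$ of exactly $K$ subgroups with characters.

Call a coset of a listed subgroup *full* if it lies in $O$. We claim that the full cosets are exactly the consecutive pairs on paths and the quadruples of slot points of equations.

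Suppose that two points of $O$ differ by a listed difference. They must carry the two tags appearing in that difference. For a step in the first half of a path, they also share $(i,a)$, so they belong to the same occurrence. For a later step between intermediate points, they share $(j,b)$, with the same conclusion. For the last step they share $j$, so the variable point is the end of the other point's path. Finally, every tag except $e_{\rm eq}$ fixes the third component of a point of $O$. A full coset of order four therefore consists of the slot points of one equation. This proves the claim.

*The projection.* Let $S:=\mathbb F_2^{\log_2K}$, with characters $\psi_1,\dots,\psi_K$, and set $\Gamma:=V\times S$. We use the orthonormal coordinates

$$
\hat z_\alpha(v):=K^{-1/2}\sum_{s\in S}\psi_\alpha(s)\,z(v,s).
$$

Define $\Pi$ by

$$
\widehat{(\Pi z)}_\alpha(v):=\frac1{|U_\alpha|}\sum_{u\in U_\alpha}\chi_\alpha(u)\,\hat z_\alpha(v+u).
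$$

This is an orthogonal projection. It equals $[\pi]$ for

$$
\pi(v,s)=\frac1K\sum_{\alpha:\,v\in U_\alpha}\frac{\chi_\alpha(v)\psi_\alpha(s)}{|U_\alpha|},
$$

and it satisfies

$$
\|\Pi z\|^2=\sum_\alpha\ \sum_{\text{cosets }v+U_\alpha}\frac1{|U_\alpha|}\Big(\sum_{u\in U_\alpha}\chi_\alpha(u)\hat z_\alpha(v+u)\Big)^2.\tag{10}
$$

Let $\Gamma_{\rm free}:=(V\setminus O)\times S$. Let $\Gamma_+$ consist of the points $(v,0)$ with $v\in O$, except where $v$ is the variable point of a dummy. Let $\Gamma_0$ be the rest. Transfer $q$ to the coordinates $(v,0)$ of the corresponding variable points.

The tag component has weight one on $O$ and even weight on every $U_\alpha$. With the formula for $\pi$, this proves the first claim. For $z\in\mathcal C$, we also have

$$
\hat z_\alpha(v)=K^{-1/2}z(v,0)\qquad\text{for all }v\in O\text{ and all }\alpha.\tag{11}
$$

*Acceptance.* Take $x$ from Theorem 3.2. Set $z(v,0):=x_j$ along every path of variable $j$, and set $z(v,s):=0$ for $v\in O$ and $s\ne0$. Each variable is copied at most $K$ times. By (11), every full coset contributes zero to (10).

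For each $\alpha$ and each coset that is not full, choose one of its points outside $O$. Set $\hat z_\alpha$ there so that the signed sum in (10) vanishes, and set it to zero at the other points of the coset outside $O$. These choices are allowed and independent, since $z(v,\cdot)$ is unconstrained for $v\notin O$.

Each correction cancels at most three terms. By Cauchy–Schwarz, the corrections multiply the squared norm by at most four. Thus $z\in\mathcal C$, $\Pi z=0$, $q^Tz=n$ and $\|z\|^2\le4KnG$.

*Rejection.* Given $z\in\mathcal C$, read $x\ge0$ from the variable points. The dummies vanish and $\|x\|\le\|z\|$. Call the signed sum of $z(\cdot,0)$ over a full coset its *defect*. By (10) and (11), the squared defects sum to at most $4K\|\Pi z\|^2$.

The residual $(Ax)_i$ is a signed sum of the defect at the slot points of equation $i$ and the defects along its four paths. There are at most $K$ such terms, and different equations use different cosets. Hence $\|Ax\|\le2K\|\Pi z\|$, and (6) gives

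$$
q^Tz\le\sqrt{nG}\,\big(2K\|\Pi z\|+T^{-2}\|z\|\big).
$$

The second and third claims follow with $R:=2K\lceil\sqrt G\,\rceil$. ∎

## 4 Application to graph selection

We now choose data for which the $\ell_1$-norm enforces the cone $\mathcal C$ and the Hessian of $f$ penalizes $\Pi z$.

**The basic instance:** Put $p_0:=|\Gamma|$ and

$$
k:=40R^2,\qquad\gamma:=3R\sqrt n,\qquad\rho:=\frac1{8kp_0},\qquad\eta:=\frac1{80k\gamma p_0^2},\qquad\lambda:=\eta\gamma\sqrt{p_0}.
$$

For large $T$, we have $k\le T^2$. Let $\mathbf 1_{\rm free}$ be the indicator of $\Gamma_{\rm free}$, and define

$$
\Theta_0=[\theta]:=\Pi+k(I-\Pi)+\frac1{8p_0}[\mathbf 1_{\rm free}],\qquad W:=\Theta_0^{-1}.
$$

The last summand commutes with $\Pi$ and has norm at most $1/8$. So the eigenvalues of $\Theta_0$ lie within $1/8$ of $1$ on the range of $\Pi$, and within $1/8$ of $k$ on its kernel. By the first claim of Theorem 3.4, $\theta$ vanishes outside $\Gamma_{\rm free}$, and $|\theta|\ge1/(8p_0)$ on $\Gamma_{\rm free}$.

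Let $\zeta$ equal $\operatorname{sign}\theta$ on $\Gamma_{\rm free}$, one on $\Gamma_+$, and zero on $\Gamma_0$. Our covariance matrix is

$$
\widehat\Sigma:=W-\rho[\zeta]-\eta[q].\tag{12}
$$

We have $W\succeq\frac8{9k}I$, $\|\rho[\zeta]\|\le\frac1{8k}$ and $\|2\eta[q]\|\le\frac1{40k}$. Hence $\widehat\Sigma\succ0$, and this remains true if $\eta$ is doubled.

Let $B(\Theta)$ be the middle term of (2), with $\Delta=\Theta-\Theta_0$. It does not depend on $\widehat\Sigma$. Put

$$
P(\Theta):=\|\Theta\|_1-\langle[\zeta],\Theta\rangle,\qquad\mathcal E_t(\Theta):=B(\Theta)+\rho P(\Theta)-t\langle[q],\Theta\rangle .
$$

The functions $B$ and $P$ are nonnegative, and all three terms of $\mathcal E_t$ vanish at $\Theta_0$. Substituting (12) gives $F-F(\Theta_0)=\mathcal E_\eta$. The same identity holds for $\widetilde F$ if we take $B(\Theta)=\frac12\|\Theta-\Theta_0\|_{\Theta_0}^2$ instead. The next lemma covers both choices of $B$.

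**Lemma 4.1.** *If the machine accepts, then $\min\mathcal E_\eta\le-25\lambda^2$. If it rejects, then $\min\mathcal E_{2\eta}\ge-4\lambda^2$. In both cases, the minimizer of $\mathcal E_\eta$ has its spectrum in $[1/2,2k]$.*

*Proof.* For $t\in\{\eta,2\eta\}$, the function $\mathcal E_t$ is strictly convex with compact sublevel sets. It is also invariant under translation of the indices. Its unique minimizer therefore has the form $\Theta_0+[z]$. Since convolutions commute,

$$
\|[z]\|_{\Theta_0}=\|W[z]\|_F=\sqrt{p_0}\,\|Wz\| .
$$

*Acceptance.* Take $z$ from Theorem 3.4. Since $\Pi z=0$, we have $\|z\|\ge\frac78k\|Wz\|$, and so

$$
q^Tz\ge35R\sqrt n\,\|Wz\|\ge10\gamma\|Wz\| .
$$

Scale $z$ so that $\|[z]\|_{\Theta_0}=5\lambda$. Then $\|[z]\|_F\le10k\lambda\le1/(8p_0)$, so adding $z$ reverses no sign of $\theta$. As $z\in\mathcal C$, it follows that $P(\Theta_0+[z])=0$. By (2) and (3),

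$$
\mathcal E_\eta(\Theta_0+[z])\le25\lambda^2-\eta p_0\,q^Tz\le25\lambda^2-50\lambda^2 .
$$

*Rejection.* For every $z$, both $\|\Pi z\|$ and $T^{-2}\|z\|$ are at most $\frac98\|Wz\|$. Theorem 3.4 thus gives $q^Tz\le\gamma\|Wz\|$ on $\mathcal C$.

Let $\Theta_0+[z]$ minimize $\mathcal E_{2\eta}$. Obtain $z'\in\mathcal C$ by setting to zero the coordinates of $z$ that violate the constraints of $\mathcal C$. Then $P(\Theta_0+[z])\ge p_0\|z-z'\|_1$. Since $q\ge0$ is supported in $\Gamma_+$ and $\|W\|\le2$,

$$
q^Tz\le q^Tz'\le\gamma\|Wz'\|\le\gamma\|Wz\|+2\gamma\|z-z'\|_1 .
$$

Write $u:=\|[z]\|_{\Theta_0}$. Using $4\eta\gamma\le\rho$, together with (2) and (3), we get

$$
\mathcal E_{2\eta}(\Theta_0+[z])\ge\omega(u)-2\lambda u+(\rho-4\eta\gamma)p_0\|z-z'\|_1\ge-4\lambda^2 .
$$

*Spectrum.* In either case, every $z$ satisfies $q^Tz\le\sqrt n\|z\|\le k\gamma\|Wz\|$. Let $\Theta_0+[z]$ minimize $\mathcal E_\eta$, and put $u:=\|[z]\|_{\Theta_0}$. The minimum is nonpositive, so $\omega(u)\le k\lambda u\le u/80$.

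The ratio $\omega(u)/u$ is increasing and exceeds $1/10$ at $u=1/4$. Hence $u\le1/4$, and the minimizer lies between $\frac34\Theta_0$ and $\frac54\Theta_0$. ∎

**The reduction:** Taking many copies of the basic instance makes the gap constant. This gives our main result.

**Theorem 4.2.** *Fix a machine with time bound $T$. A uniform circuit of depth $\operatorname{polylog}T$ and size $2^{O(\log^4T)}$ maps its input to a $\kappa$-instance with $\widehat\Sigma\succ0$, a point $\Theta_0$ with $I\preceq\Theta_0\preceq\kappa I$, and a matrix $C$, where*

$$
\kappa=O(T\log^{11}T),\qquad p=2^{O(\log^4T)} .
$$

*Every $\Theta$ that solves the instance, or its Newton subproblem at $\Theta_0$, to additive error one satisfies*

$$
\langle C,\Theta\rangle\ge24\ \text{ if the machine accepts},\qquad\langle C,\Theta\rangle\le5\ \text{ if it rejects}.
$$

*Proof.* Replace $\widehat\Sigma$, $\Theta_0$, $[\zeta]$ and $[q]$ by block-diagonal matrices with $\lambda^{-2}=6400k^2p_0^3$ identical blocks. Let $C$ be $\eta$ times the enlarged $[q]$.

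The enlarged $\mathcal E_t$ is invariant under changing the sign of all coordinates in one block. Its unique minimizer is therefore block diagonal, and its minimum is the sum of the minima of the blocks.

Suppose that $\mathcal E_\eta(\Theta)\le\min\mathcal E_\eta+1$. If the machine accepts, Lemma 4.1 and $B,P\ge0$ give

$$
-\langle C,\Theta\rangle\le\mathcal E_\eta(\Theta)\le-24 .
$$

If it rejects, Lemma 4.1 and $\min\mathcal E_\eta\le0$ give

$$
\langle C,\Theta\rangle=\mathcal E_\eta(\Theta)-\mathcal E_{2\eta}(\Theta)\le1+4 .
$$

Now halve $\widehat\Sigma$, $\rho$ and $C$, and double $\Theta_0$. This doubles the minimizer and preserves objective gaps. The spectral requirements then hold with $\kappa:=4k$.

It remains to compute the data. The maps $\operatorname{next}_t^r$ and $y_t^r$, the paths, and the entries of $\pi$ are given by explicit rules on strings of length $\operatorname{polylog}T$. They can be tabulated in parallel. The initial root labels are obtained from the input, for all seeds at once, by evaluating a tree of height $h$. The matrix $W$ requires one rational inversion. All of this has size polynomial in $p_0$ and depth polylogarithmic in $p_0$. ∎

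**Parallel complexity analysis:** Any parallel solver can be composed with this reduction.

**Corollary 4.3.** *Let $0<\delta\le1$. Suppose that a parallel algorithm of depth $\kappa^{1-\delta}\operatorname{polylog}L$ solves all $\kappa$-instances, or all their Newton subproblems. Then every language decided by a machine with a polynomial time bound $T$, at least the input length, has a parallel algorithm of depth $T^{1-\delta}\operatorname{polylog}T$. If $\delta=1$, then $\mathsf{EXP}=\mathsf{PSPACE}$.*

*Proof.* The instances of Theorem 4.2 have $\log L=O(\log^4T)$. Run the solver on them and test whether $\langle C,\Theta\rangle>10$. The composed circuit has the stated depth and size $2^{\operatorname{polylog}T}$.

For $\delta=1$, every language in $\mathsf P$ then has uniform circuits of polylogarithmic depth. Depth-first evaluation decides it in polylogarithmic space. Padding the inputs to exponential length gives $\mathsf{EXP}\subseteq\mathsf{PSPACE}$. ∎

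We know of no such speed-up for any $\delta>0$. The general simulation of Turing machines in parallel time about $\sqrt T$ uses exponentially many processors (Dymond & Tompa, 1985). A speed-up as in Corollary 4.3 would also shortcut long iterations of every polynomial-time hash function. This would contradict, for quasi-polynomial adversaries, the sequentiality assumption used in delay functions (Boneh et al., 2018).

The exponent one is attained by a standard splitting method.

**Proposition 4.4.** *All $\kappa$-instances can be solved in polynomial size and depth $\kappa\operatorname{polylog}L$. The only matrix operations needed are products, linear combinations and entrywise operations.*

The proof is in the supplementary material.

**Remark 4.5** (*Lower accuracy*). If the number of blocks in Theorem 4.2 is multiplied by an integer, the allowed error and both thresholds are multiplied by the same integer. Take this integer to be a large fixed power of $p_0$. Corollary 4.3 then holds even for solvers with objective error $p^{1-\beta}$, for any fixed $\beta>0$.

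**Remark 4.6** (*Scope*). The hard instances have a small weight $\rho$ and dimension quasi-polynomial in $\kappa$. They constrain bounds whose dependence on the dimension is polylogarithmic, as that of FPGM is. They do not exclude depth $p^c\operatorname{polylog}\kappa$ for a constant $c>0$, or faster methods for special graphs.

## 5 Conclusions

A graph learning problem with condition number $\kappa$ can contain nearly $\kappa$ steps of any sequential computation, and one Newton subproblem can contain all of them. Unless sequential time admits a general polynomial speed-up, the optimal exponent of $\kappa$ in parallel time is exactly one. In this sense, the inner solver of Tran-Dinh et al. (2013) cannot be improved, and restoring inversions and Cholesky decompositions would not help. Two questions remain open: whether dimension polynomial in $\kappa$ suffices, and whether the same barrier holds when the estimated graph has bounded degree.

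## Supplementary material

### A The proof of Proposition 4.4

We use Peaceman–Rachford splitting, whose contraction rate is known (Giselsson & Boyd, 2017). The details are included to verify the depth bound.

*Proof.* Let $\varphi\in C^2(\mathbb R)$ equal $-\ln t$ on $[1,\kappa]$ and be quadratic on each remaining half-line. Then $\kappa^{-2}\le\varphi''\le1$. Put

$$
J:=(\mathrm{id}+\kappa\varphi')^{-1},\qquad\mathcal R:=2J-\mathrm{id}.
$$

The function $J$ is 1-Lipschitz. It equals $(t+\sqrt{t^2+4\kappa})/2$ on $[1-\kappa,\kappa-1]$ and is affine on each side of this interval. Differentiation gives $|\mathcal R'|\le\vartheta:=(\kappa-1)/(\kappa+1)$.

A scalar Lipschitz function keeps its constant when applied to symmetric matrices in the Frobenius norm. Indeed, for orthonormal eigenpairs $(x_i,u_i)$ of $X$ and $(y_j,v_j)$ of $Y$,

$$
\|\mathcal R(X)-\mathcal R(Y)\|_F^2=\sum_{i,j}\big(\mathcal R(x_i)-\mathcal R(y_j)\big)^2(u_i^Tv_j)^2 .
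$$

Let $\mathcal S(Y)$ be the entrywise soft-thresholding of $Y-\kappa\widehat\Sigma$ at level $\kappa\rho$. This is a proximity operator, so $2\mathcal S-\mathrm{id}$ is nonexpansive. Hence $\Psi:=(2\mathcal S-\mathrm{id})\circ\mathcal R$ is a $\vartheta$-contraction.

Put $W^*:=(\Theta^*)^{-1}$ and $X^*:=\Theta^*-\kappa W^*$. Since $I\preceq\Theta^*\preceq\kappa I$, we have

$$
J(X^*)=\Theta^*,\qquad\mathcal R(X^*)=\Theta^*+\kappa W^*,\qquad\|X^*\|_F\le\kappa\sqrt p .
$$

The optimality condition $W^*\in\widehat\Sigma+\rho\,\partial\|\Theta^*\|_1$ gives $\mathcal S(\Theta^*+\kappa W^*)=\Theta^*$. Thus $\Psi(X^*)=X^*$.

Iterate $\Psi$ from $X_0=0$, with Frobenius error at most $\xi:=1/(16\kappa p)$ per step. Then

$$
\|X_j-X^*\|_F\le\vartheta^j\kappa\sqrt p+\kappa\xi .
$$

After $j=O(\kappa\log(2\kappa p))$ steps, this is at most $1/(8p)$. Evaluating $J(X_j)$ to accuracy $1/(8p)$ gives a matrix within $1/(4p)$ of $\Theta^*$.

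The diagonal optimality conditions read $\widehat\Sigma_{ii}+\rho=W^*_{ii}\le1$. With $\widehat\Sigma\succeq0$, they give $\|\widehat\Sigma\|_F\le p$ and $\rho\le1$. So $F$ is $4p$-Lipschitz on $\{\Theta\succeq I/2\}$, and the objective error is at most one.

All iterates have their spectrum in $[-3\kappa p,3\kappa p]$. On this interval, a Bernstein polynomial of degree $(\kappa p)^{O(1)}$ approximates $J$ to within $\xi/(8p)$. Its defining values of $J$ are needed only to $O(\log(2\kappa p))$ bits. The polynomial can be evaluated at a matrix in $O(\log(2\kappa p))$ rounds of parallel products and sums. Rounding each iterate symmetrically to $O(\log(2\kappa p))$ bits keeps the error per step below $\xi$. Each step therefore has polynomial size and depth $\operatorname{polylog}L$. ∎
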